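# A Maximin Approach to Power Analysis for Small Local Average Treatment Effects with Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Power analysis for the local average treatment effect (LATE) is usually carried out for the Wald test. This study asks whether another test could guarantee the same power with fewer subjects, when the compliance rate $\pi$ and the baseline outcome distribution are given but the identity of the compliers is not. The question is answered exactly in the limit of small effects, for any baseline density that is continuous and positive on an interval, provided complier effects lie between zero and a fixed multiple of the LATE. The required sample size is governed by a quantity that interpolates between the reciprocal variance and the Fisher information, and is computed from a greatest convex minorant. One sequence of randomization tests attains it for every such baseline. With constant complier effects, three further results hold. First, given finite variance, the Wald test is optimal exactly when $\pi$ does not exceed an explicit threshold, which equals one only for normal outcomes. Second, for densities with power tails of index $\nu<2$, the familiar $\pi^{-2}$ growth of the sample size at low compliance becomes $\pi^{-1-2/\nu}$. Third, the worst-case Pitman efficiency relative to the Wald test is $0.864\pi^3$ for the Wilcoxon test and $\pi^2$ for the normal-scores test, and no smooth monotone rank score does better.

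## 1. Introduction

A sample size calculation tells a researcher how many subjects suffice for a chosen test. It does not say how many are necessary. The distinction matters in experiments with noncompliance, where the recommended samples are often very large.

Consider the framework of Angrist, Imbens and Rubin (1996). Unit $i$ has potential outcomes $Y_i(0),Y_i(1)$ and potential treatment uptakes $D_i(0),D_i(1)\in\{0,1\}$. It receives a random assignment $Z_i\in\{0,1\}$, and we observe $Z_i$, $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$. Compliers are the units with $D_i(1)>D_i(0)$. Their share is $\pi$, and the LATE is
$$\tau=E[Y_i(1)-Y_i(0)\mid D_i(1)>D_i(0)].$$

Bansak (2020) showed how to plan for the Wald IV test of $\tau=0$ without saying who the compliers are. The researcher specifies only $\pi$ and a standardized effect size. In discussing that standardization, he points out that the outcome distribution under assignment to control can often be measured before the study begins. Only the variance of this baseline distribution enters his formulas. This raises a question that does not appear to have been studied. *Given the compliance rate and the whole baseline distribution, how much power can be guaranteed whoever the compliers turn out to be, and by which test?*

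The obstacle is that compliers select themselves. A test that discounts large outcomes removes noise, but the compliers may be precisely the subjects whose outcomes are large. One might therefore expect that only a comparison of means is safe.

This study shows that this expectation is correct for normal outcomes and wrong for many others. The results concern effects of order $N^{-1/2}$ in a sample of size $N$, baselines with a continuous positive density on an interval, and complier effects between $0$ and $L\tau$ for a specified $L\geq1$. In this setting, Propositions 1 and 2 determine the best guaranteed power over all valid tests, the least favorable group of compliers, and tests that attain the guarantee.

Section 2 recalls the case of full compliance. Section 3 sets out the problem and reviews earlier work. Section 4 presents the main results, and Section 5 illustrates them. Sections 6 and 7 treat rank tests and covariates, and Section 8 concludes. Proofs are in Appendix A.

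## 2. Optimal Power under Full Compliance

Suppose everyone complies and the treatment adds a small constant $\tau$ to an outcome with distribution $F$, density $f$ and variance $\sigma^2$. Let $p=P(Z_i=1)$, and let $\Phi$ and $\phi$ be the standard normal distribution and density functions. For two-sided level $\alpha$ and power $1-\beta>\alpha/2$, put $c^*=\Phi^{-1}(1-\alpha/2)$ and $M=c^*+\Phi^{-1}(1-\beta)$.

The difference in means requires about $M^2\sigma^2/\{p(1-p)\tau^2\}$ subjects. An optimal test replaces $1/\sigma^2$ by the Fisher information
$$\mathcal I=\sup_{\psi}\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF},\tag{1}$$
where $\psi$ ranges over compactly supported $C^1$ functions. This equals $\int f'^2/f$ if $F$ has an absolutely continuous density on $\mathbb R$, and is infinite otherwise (Huber and Ronchetti, 2009, Theorem 4.2). Athey et al. (2023) develop the resulting gains for experiments with thick-tailed outcomes.

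Rank tests capture some of these gains at little risk. Relative to the difference in means, the Pitman efficiency of the Wilcoxon test is at least $108/125=0.864$ (Hodges and Lehmann, 1956). That of the normal-scores test is at least one (Chernoff and Savage, 1958).

## 3. Guaranteed Power in the LATE Context

### 3.1 Assumptions

Let $U_i=Y_i(D_i(0))$ be the baseline outcome and $\Delta_i=Y_i(D_i(1))-U_i$ the effect of assignment. Then $Y_i=U_i+Z_i\Delta_i$, noncompliers have $\Delta_i=0$, and $E[\Delta_i]=\pi\tau$ under the following assumption.

**Assumption 1 (LATE Conditions).** *Units are independent and identically distributed, $D_i(1)\geq D_i(0)$, and $\pi>0$. The assignment $Z_i$ is independent of the potential outcomes and uptakes, with known $p\in(0,1)$.*

**Assumption 2 (Baseline Distribution).** *The distribution $F$ of $U_i$ has a density $f$ that is continuous and positive on an open interval $\mathcal Y$ and zero elsewhere.*

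**Assumption 3 (Bounded Heterogeneity).** *$0\leq\Delta_i\leq L\tau$ for a specified $L\geq1$.*

The exclusion restriction is built into the notation. No moments or derivatives of $f$ are required. The case $L=1$ is that of a constant complier effect. Subject to these assumptions, compliance and individual effects may depend on $U_i$ in any way.

Under Assumption 3, $\tau=0$ means that $\Delta_i=0$. Call a test *valid* if it rejects with probability at most $\alpha/2$ whenever Assumption 1 holds and $\Delta_i=0$, whatever the outcome distribution and compliance behavior. This corresponds to the upper tail of an equal-tailed level-$\alpha$ test. Validity therefore does not rest on the planning values.

Fix $F$, $L$ and $\pi\in(0,1)$. The *guaranteed power* of a test at $\tau>0$ is the infimum of its rejection probability over all data-generating distributions that satisfy Assumptions 1–3 with these values. Limits are taken along effects $\tau_N$ with
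$$\sqrt{Np(1-p)}\,\tau_N\to h\in(0,\infty).$$

### 3.2 Limitations of Existing Results

A first body of work fixes the Wald test. As the standardized effect size tends to zero, the sample sizes in Bansak (2020) agree to first order with the scaled formula of Duflo, Glennerster and Kremer (2007):
$$N_{\rm Wald}=\frac{M^2\sigma^2}{p(1-p)\pi^2\tau^2}.\tag{2}$$
These calculations do not need Assumption 3, but they do not bound the power of other tests.

A second concerns rank tests with instruments (Imbens and Rosenbaum, 2005). Heng et al. (2019) obtain the factor $\pi^{-2}$ for the sign and signed-rank tests when compliance is independent of baseline outcomes. They also treat principal strata that differ by location shifts. Their calculations apply to a specified pattern of compliance.

A third concerns treatments that affect subjects unequally. Conover and Salsburg (1988) derive locally most powerful rank tests for specified models of partial response. Behnen and Neuhaus (1989) study shifts that vary with the baseline value. The present problem differs in that it fixes the share of affected units and takes the worst case over their identity.

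The argument below borrows two ideas. The first is Huber's (1964) method of minimizing an information functional to find a least favorable model. The second comes from Feng, Kao, Xu and Samworth (2024), who find the best monotone score in regression from the least concave majorant of the density-quantile function. Noncompliance turns out to impose an upper bound on the slope of the score, which leads to a related construction.

## 4. Introducing a Maximin Approach to Power Analysis for the LATE

### 4.1 Deriving the Power Formula

Suppose the affected units have baseline subdensity $g\leq f$ and each gains a small amount $t$. Assignment then changes the outcome density by approximately $-tg'$, and the information about $t$ is
$$J(g)=\int_{\mathcal Y}\frac{g'^2}{f}.$$

**Definition 1.** *Let $\mathcal G$ be the set of locally absolutely continuous functions $g$ on $\mathcal Y$ that satisfy $0\leq g\leq f$, tend to zero at both ends of $\mathcal Y$, and have $J(g)<\infty$. For $r\in(0,1)$, the guaranteed information is*
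$$I(r)=\inf\Big\{J(g):g\in\mathcal G,\ \int g=r\Big\}.$$

The relevant value will be $r=\pi/L$, the smallest share of affected units that Assumption 3 permits.

Definition 1 has an explicit solution. For $u\in(0,1)$, put
$$\ell(u)=f(F^{-1}(u)),\qquad K(u)=\int_{1/2}^uF^{-1}(v)\,dv.$$
Set $\ell(0)=\ell(1)=0$, and extend $K$ to $[0,1]$ by its limits, which may be $+\infty$. For $\lambda>0$, let $H_\lambda$ be the greatest convex minorant of $\ell+\lambda K$ on $[0,1]$, with right derivative $H_\lambda'$. On $\mathcal Y$, define
$$g_\lambda(y)=H_\lambda(F(y))-\lambda K(F(y)),\qquad \psi_\lambda(y)=\lambda y-H_\lambda'(F(y)).$$

There is also a counterpart of (1). Call a Lipschitz function $\psi$ on $\mathbb R$ a *score* if $0<\operatorname{Var}\psi(U)<\infty$, and let
$$R(\psi)=\frac{E[\psi'(U)]-(1-r)\operatorname{ess\,sup}\psi'}{\operatorname{sd}\psi(U)}.$$
The subtracted term protects against the unaffected units lying where $\psi$ is steepest.

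**Proposition 1.** *Given Assumption 2 and $r\in(0,1)$, there is a $\lambda>0$ with $\int g_\lambda=r$. This $g_\lambda$ is the unique minimizer in Definition 1, and*
$$\sqrt{I(r)}=\operatorname{sd}\psi_\lambda(U)=\sup_\psi R(\psi)\in(0,\infty).$$
*If $\psi_\lambda$ is Lipschitz, then it attains the supremum once it is extended as a constant beyond any finite end of $\mathcal Y$.*

On intervals where $g_\lambda=f$, every unit is affected and $\psi_\lambda$ is the usual likelihood score $-f'/f$. On intervals where $g_\lambda<f$, it is linear, with the same slope $\lambda$ on all of them.

The *randomization test with score $\psi$* uses
$$T=\frac{\sum_i(Z_i-p)\{\psi(Y_i)-\bar\psi\}}{\sqrt{Np(1-p)}},$$
where $\bar\psi$ is the sample mean of the $\psi(Y_i)$. It rejects when $T$ exceeds the $1-\alpha/2$ quantile obtained by redrawing the assignments with the outcomes held fixed. It is valid for every $N$.

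**Proposition 2.** *Given Assumptions 1–3, let $r=\pi/L$.*

*(a) The supremum of the guaranteed power over all valid tests converges to*
$$\Phi\big(-c^*+hL\sqrt{I(r)}\big).\tag{3}$$

*(b) If the function $\psi_\lambda$ of Proposition 1 is Lipschitz, its randomization test attains (3).*

*(c) There is a sequence of valid tests, depending only on $(p,\alpha,r)$, that attains (3) for every $F$ satisfying Assumption 2 and every $h$.*

The upper bound in (a) covers tests that use the uptake data, whereas the tests in (b) and (c) ignore those data. Observing uptake therefore cannot improve the guarantee. Part (c) shows that the baseline distribution is needed only for planning.

The proof also shows that (3) is unchanged if the researcher specifies the shares of always-takers and never-takers. When $F$ has a mean, it is likewise unchanged if the researcher instead imposes Bansak's ordered means assumption. That assumption places the mean complier outcome above that of never-takers and below that of always-takers, omitting any empty stratum.

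### 4.2 Solving for the Sample Size

Let $N^*$ be the smallest sample size at which some valid test guarantees power $1-\beta$. At fixed $\tau$, the best guaranteed power is nondecreasing in $N$. Proposition 2 therefore gives, as $\tau\downarrow0$,
$$N^*\sim\frac{M^2}{p(1-p)\,\tau^2L^2I(\pi/L)}.\tag{4}$$
Solving for $\tau$ gives the corresponding minimum detectable effect. When $\sigma<\infty$, the ratio of (4) to (2) is $r^2/\{\sigma^2I(r)\}$.

### 4.3 Comparing the Formula to the Wald Test

When $F$ has mean $\mu$ and finite variance, define
$$s(y)=E[(U-\mu)1\{U>y\}],\qquad r^*=\inf_{y\in\mathcal Y}\frac{\sigma^2f(y)}{s(y)}.$$
The ratio $s/f$ is the Stein kernel of $F$, and $s/\sigma^2$ is its zero-bias density (Goldstein and Reinert, 1997).

**Proposition 3.** *Given Assumptions 1–3:*

*(a) $I(r)/r^2$ is nondecreasing. It tends to $1/\sigma^2$ as $r\downarrow0$, with $1/\infty=0$, and to $\mathcal I$ as $r\uparrow1$.*

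*(b) If $\sigma<\infty$, the Wald test attains (3) if and only if $\pi/L\leq r^*$.*

*(c) If $\sigma<\infty$, then $r^*\leq1$, with equality if and only if $F$ is normal. Moreover, $r^*=0$ unless $F$ has sub-Gaussian tails.*

For lognormal or exponential outcomes, for example, the Wald sample size is larger than necessary at every compliance rate and every finite $L$. With constant effects, the right side of (4) is proportional to $\pi^{-2}$ across all compliance rates only for normal outcomes.

Part (a) also shows what Assumption 3 contributes. As $L\to\infty$, $L^2I(\pi/L)$ decreases to $\pi^2/\sigma^2$. Without a restriction on effect heterogeneity, no valid test improves on (2) to first order.

### 4.4 Relaxing the Finite Variance Requirement

When the variance is infinite, (2) is unavailable but (4) remains finite. Its dependence on compliance changes.

**Proposition 4.** *Given Assumption 2, suppose $|y|^{1+\nu}f(y)\to\nu A_\pm$ as $y\to\pm\infty$, where $0<\nu<2$ and $0<A=A_++A_-<\infty$. Then, as $r\downarrow0$,*
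$$I(r)\sim AB_2\Big(\frac{r}{AB_1}\Big)^{1+2/\nu},\qquad B_1=\frac{2(1+\nu)}{2-\nu},\qquad B_2=\frac{4\nu(1+\nu)^2}{4-\nu^2}.$$

Thus the small-effect sample size (4) grows like $\pi^{-1-2/\nu}$. For Cauchy outcomes, halving a low compliance rate multiplies it by about eight.

## 5. Overview and the Method in Context

To use the method, a researcher specifies $F$, $\pi$ and $L$, finds the $\lambda$ with $\int g_\lambda=\pi/L$, and substitutes $I(r)=\operatorname{Var}\psi_\lambda(U)$ into (4). Table 1 gives four examples, derived in Appendix B. The constant $k$ depends on $r$.

**Table 1: Optimal scores and the limiting ratio $N^*/N_{\rm Wald}$**

| Baseline | $r^*$ | Optimal score, up to location and scale | $r=0.2$ | $r=0.4$ | $r=0.63$ | $r=0.8$ |
|---|---|---|---|---|---|---|
| Normal | $1$ | $y$ | 1 | 1 | 1 | 1 |
| Uniform | $2/3$ | $y$, with a flat center if $r>2/3$ | 1 | 1 | 1 | 0.86 |
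| Exponential | $0$ | $\min(y,k)$ | 0.99 | 0.91 | 0.67 | 0.40 |
| Student $t_3$ | $0$ | $y/\{3+\max(y^2,k^2)\}$ | 0.83 | 0.75 | 0.66 | 0.60 |

For a stylized illustration, take the values that Bansak (2020) uses for the National JTPA Study: $\pi=0.63$, $p=0.67$, a standardized effect of $0.1$, $\alpha=0.05$ and power $0.8$. He recommends 9,861 subjects, or 8,966 under ordered means, and (2) gives 8,944.

If the baseline were exponential and the complier effect constant, (4) would give about 6,000. The optimal test would cap outcomes at 1.41 times the baseline mean and compare the two arms. Allowing $L=2$ raises the figure to about 8,600, so the choice of $L$ matters. These are first-order calculations for a hypothetical baseline. Actual earnings have an atom at zero, which Assumption 2 excludes.

## 6. Power with Rank Tests

A researcher might hope to obtain similar gains safely by using a standard rank test. Noncompliance removes the protection that such tests have under full compliance.

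Take $L=1$. Call a pair $(F,g)$ *regular* if $F$ satisfies Assumption 2 with $\sigma<\infty$, and the compliers' baseline subdensity $g\leq f$ is $C^1$, has mass $\pi$, and has compact support in $\mathcal Y$.

Let $a$ be a nondecreasing $C^1$ function on $(0,1)$ with $\int a=0$ and $\int a^2=1$. Its rank test compares the values $a(\operatorname{rank}(Y_i)/(N+1))$ across assignment arms. Let $e(a,\pi)$ be the infimum, over regular pairs, of the Pitman efficiency of this test relative to the Wald test.

**Proposition 5.** *Given Assumption 1, constant complier effects and $\pi\in(0,1)$:*

*(a) For the Wilcoxon test, $e(a,\pi)=\frac{108}{125}\pi^3$.*

*(b) For the normal-scores test, $e(a,\pi)=\pi^2$.*

*(c) For every $a$ as above, $e(a,\pi)\leq\pi^2$.*

The classical bounds are recovered as $\pi\uparrow1$. At $\pi=0.63$ they fall to 0.22 and 0.40. The infima are approached when noncompliers' outcomes are heaped in narrow spikes while compliers' outcomes are spread out. By contrast, the tests in Proposition 2(c) are asymptotically at least as powerful as the Wald test at every regular pair.

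## 7. Power with Covariates

Let $W_i$ be a pre-assignment covariate taking finitely many values $j$, with specified probabilities $\omega_j>0$ and baseline distributions $F_j$. Only the overall compliance rate is specified. Write $\mathcal G_j$, $J_j$ and $g_{\lambda,j}$ for the objects of Section 4 in stratum $j$, and let
$$I_W(r)=\inf\Big\{\sum_j\omega_jJ_j(g_j):g_j\in\mathcal G_j,\ \sum_j\omega_j\int g_j=r\Big\}.$$

**Proposition 6.** *Suppose Assumptions 1 and 3 hold, $Z_i$ is jointly independent of $W_i$ and the potential outcomes and uptakes, and each $F_j$ satisfies Assumption 2. For tests that may use the covariate, Proposition 2(a) holds with $I_W$ in place of $I$. The infimum is attained by $g_j=g_{\lambda,j}$, with one $\lambda$ common to all strata.*

Suppose, for example, that $F_j$ is normal with mean $\mu_j$ and variance $\sigma_j^2$. The optimal score is then
$$\psi(y,j)=\min(\lambda,\sigma_j^{-2})(y-\mu_j),\qquad\text{where}\quad\sum_j\omega_j\min(1,\lambda\sigma_j^2)=r.$$
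Inverse-variance weights must be capped, because the compliers may be concentrated in the noisiest strata. Unweighted covariate adjustment is optimal exactly when $r\max_j\sigma_j^2\leq\sum_j\omega_j\sigma_j^2$.

## 8. Conclusion

This study determined the sample size that is necessary and sufficient to detect a small LATE, given the compliance rate, a continuous baseline density and a bound on effect heterogeneity. It also identified when the Wald test achieves that sample size and how much fixed rank tests can lose. The results are first-order asymptotic statements at a fixed compliance rate. Outcomes with atoms, and effects that are large relative to the features of the baseline density, are not covered.

## Appendix A: Proofs

Every $g\in\mathcal G$ satisfies $\sup g\leq\int|g'|\leq\sqrt{J(g)}$ by the Cauchy–Schwarz inequality, and $\int g'=0$. Let $\mathcal D$ be the set of $C^2$ functions on $\mathbb R$ whose derivative has compact support. Write $r(\lambda)=\int g_\lambda$.

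### Proof of Proposition 1

Three lemmas are used. Their proofs follow this one.

**Lemma 1.** *Let $\lambda\in\mathbb R$, let $m$ be nondecreasing on $\mathcal Y$, and suppose $\psi(y)=\lambda y-m(y)$ is in $L^2(F)$. For every $\tilde g\in\mathcal G$,*
$$-\int\psi\tilde g'=\lambda\int\tilde g-\int\tilde g\,dm.\tag{A.1}$$
*Suppose also that $\psi=-g'/f$ almost everywhere for some $g\in\mathcal G$, and that $m$ is locally constant on $\{g<f\}$. Then $J(g)=\lambda\int g-\int f\,dm$, and for every $\tilde g\in\mathcal G$,*
$$J(\tilde g)\geq J(g)+2\lambda\int(\tilde g-g)+\int\frac{(\tilde g'-g')^2}{f}.\tag{A.2}$$

**Lemma 2.** *For every $\lambda>0$, the pair $(g_\lambda,\psi_\lambda)$ meets all the conditions of Lemma 1, and $J(g_\lambda)\leq\lambda$.*

**Lemma 3.** *For every $\lambda>0$, there are $\psi_n\in\mathcal D$ with $\psi_n'\leq\lambda$ such that $\psi_n\to\psi_\lambda$ in $L^2(F)$ and*
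$$E[\psi_n'(U)]\to J(g_\lambda)+\lambda\{1-r(\lambda)\}.$$

For $\theta\in(0,1)$, the function $\theta H_{\lambda_1}+(1-\theta)H_{\lambda_2}$ is a convex minorant of $\ell+\{\theta\lambda_1+(1-\theta)\lambda_2\}K$. Hence $g_\lambda(y)$ is concave in $\lambda$. So is $r(\lambda)$, which is therefore continuous on $(0,\infty)$.

Since $g_\lambda\leq\min(f,\sqrt\lambda)$, we have $r(\lambda)\to0$ as $\lambda\downarrow0$. By (A.2), $r(\lambda)\geq\int\tilde g-J(\tilde g)/(2\lambda)$. The class $\mathcal G$ contains smooth compactly supported functions with mass arbitrarily close to one, so $r(\lambda)\to1$ as $\lambda\to\infty$. Thus some $\lambda$ has $r(\lambda)=r$.

For this $\lambda$, (A.2) shows that $g_\lambda$ is the unique minimizer. It is not constant, so $I(r)>0$. Also $E\psi_\lambda(U)=-\int g_\lambda'=0$ and $E\psi_\lambda(U)^2=J(g_\lambda)=I(r)$.

For any score $\psi$, apply (A.1) with slope $\operatorname{ess\,sup}\psi'$ and $\tilde g=g_\lambda$. Since $g_\lambda\leq f$,
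$$E\psi'(U)-(1-r)\operatorname{ess\,sup}\psi'\leq-\int\{\psi-E\psi(U)\}g_\lambda'\leq\operatorname{sd}\psi(U)\sqrt{I(r)}.$$
Hence $R(\psi)\leq\sqrt{I(r)}$. The functions in Lemma 3 satisfy $\liminf R(\psi_n)\geq\sqrt{I(r)}$. The supremum is therefore $\sqrt{I(r)}$, even when restricted to $\mathcal D$.

Finally, if $\psi_\lambda$ is Lipschitz, its slope is at most $\lambda$. The numerator of $R(\psi_\lambda)$ is then at least $\lambda r-\int f\,dm=I(r)$, so the supremum is attained. $\square$

### Proof of Lemma 1

For $\delta>0$, the function $(\tilde g-\delta)_+$ has compact support in $\mathcal Y$. Integration by parts gives
$$-\int_{\{\tilde g>\delta\}}\psi\tilde g'=\lambda\int(\tilde g-\delta)_+-\int(\tilde g-\delta)_+\,dm.\tag{A.3}$$
This step requires neither $J(\tilde g)<\infty$ nor $\psi\in L^2(F)$. Under those conditions $\psi\tilde g'$ is integrable. Since $\tilde g'=0$ almost everywhere on $\{\tilde g=0\}$, letting $\delta\downarrow0$ gives (A.1).

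Under the additional conditions, $dm$ is carried by $\{g=f\}$. Taking $\tilde g=g$ in (A.1) gives the formula for $J(g)$. For general $\tilde g$,
$$\int\frac{g'\tilde g'}{f}\geq\lambda\int\tilde g-\int f\,dm=J(g)+\lambda\int(\tilde g-g).$$
Substituting this into $J(\tilde g)=\int(\tilde g'-g')^2/f+2\int g'\tilde g'/f-J(g)$ gives (A.2). $\square$

### Proof of Lemma 2

Because $K$ is convex, $\lambda K\leq H_\lambda\leq\ell+\lambda K$. Hence $0\leq g_\lambda\leq f$. The function $g_\lambda$ is locally Lipschitz, with $g_\lambda'=-\psi_\lambda f$ almost everywhere, and $m=H_\lambda'\circ F$ is nondecreasing.

Near an interior point where $H_\lambda<\ell+\lambda K$, the minorant is affine. Otherwise, by continuity, it could be raised to a short chord. Thus $m$ is locally constant on $\{g_\lambda<f\}$.

Next consider the upper end of $\mathcal Y$; the lower end is symmetric. If $K(1)<\infty$, convexity gives $\limsup_{u\uparrow1}H_\lambda(u)\leq H_\lambda(1)=\lambda K(1)$, so $g_\lambda\to0$.

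If $K(1)=\infty$, then $\mathcal Y$ is unbounded above. For large integers $n$, choose $y_n\in(n,n+1)$ with $f(y_n)=F(n+1)-F(n)$. On $[F(y_n),F(y_{n+1})]$, the function $H_\lambda$ lies below its chord, and $K$ lies within $2\{F(y_{n+1})-F(y_n)\}$ of its own chord. On $[y_n,y_{n+1}]$, therefore,
$$g_\lambda\leq\max\{f(y_n),f(y_{n+1})\}+2\lambda\{1-F(y_n)\}\to0.$$

We may now apply (A.3) to $g_\lambda$ and $\psi_\lambda$, obtaining $\int_{\{g_\lambda>\delta\}}g_\lambda'^2/f\leq\lambda$. Letting $\delta\downarrow0$ gives $J(g_\lambda)\leq\lambda$. Hence $g_\lambda\in\mathcal G$ and $\psi_\lambda\in L^2(F)$. $\square$

### Proof of Lemma 3

For $y_1<y_2$ in $\mathcal Y$, let $\tilde\psi$ equal $\psi_\lambda$ on $[y_1,y_2]$ and keep its endpoint values outside that interval. We can let $y_1$ and $y_2$ approach the ends of $\mathcal Y$ along sequences for which
$$\psi_\lambda(y_1)^2F(y_1)\to0,\qquad\psi_\lambda(y_2)^2\{1-F(y_2)\}\to0,$$
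since otherwise $\int\psi_\lambda^2\,dF$ would diverge. Along these sequences, $\tilde\psi\to\psi_\lambda$ in $L^2(F)$. Also $d\tilde\psi\leq\lambda\,dy$, and by Lemma 1,
$$\int f\,d\tilde\psi\to\lambda-\int f\,dm=J(g_\lambda)+\lambda\{1-r(\lambda)\}.$$

Convolve each $\tilde\psi$ with a smooth probability kernel of shrinking compact support. The result lies in $\mathcal D$, has slope at most $\lambda$, and converges to $\tilde\psi$ boundedly and almost everywhere. Its expected derivative converges to $\int f\,d\tilde\psi$, because $f$ is uniformly continuous near $[y_1,y_2]$. A diagonal sequence completes the proof. $\square$

### Proof of Proposition 2

**Lemma 4.** *The guaranteed power of any sequence of valid tests has limit superior at most (3).*

**Lemma 5.** *Let $\psi_N$ be scores with unit variance and $R(\psi_N)\to R_0$. Suppose either that they are all the same function, or that they are $C^2$ with $\|\psi_N\|_\infty+\|\psi_N'\|_\infty+\|\psi_N''\|_\infty=O(\log^2N)$. The guaranteed power of their randomization tests has limit inferior at least $\Phi(-c^*+hLR_0)$.*

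Parts (a) and (b) follow from these lemmas and Proposition 1, since rescaling a score by a positive constant changes neither $R$ nor the test.

For (c), fix a sequence $\chi_1,\chi_2,\ldots$ that is dense in $\mathcal D$ under the norm $\|\chi\|_\infty+\|\chi'\|_\infty$. The functional $R$ is continuous in this norm wherever the variance is positive. For every $F$, the supremum of $R$ over those $\chi_j$ with positive variance is therefore $\sqrt{I(r)}$.

Set aside the first $\lceil\sqrt N\rceil$ units. The outcomes of those assigned to control are a sample from $F$. Call $\chi_j$ a *candidate* if $j\leq\log N$ and $\chi_j,\chi_j',\chi_j''$ are all bounded in absolute value by $\log N$. Among candidates whose standard deviation in this sample is at least $1/\log N$, select one that maximizes the sample version of $R$. Apply its randomization test to the remaining units. If there is no such candidate, do not reject. The test is valid because the two sets of units are independent.

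By Chebyshev's inequality and a union bound, with probability tending to one the sample means of $\chi_j$, $\chi_j^2$ and $\chi_j'$ are within $N^{-1/5}$ of their expectations for all candidates. On this event the sample version of $R$ is uniformly consistent over the eligible candidates. Each fixed $\chi_j$ with positive variance is also eventually eligible.

Hence, for some $\epsilon_N\to0$ and with probability tending to one, the selected score has true standard deviation at least $1/(2\log N)$ and satisfies $R\geq\sqrt{I(r)}-\epsilon_N$. This probability depends on the data-generating distribution only through $F$. Apply Lemma 5 to the standardized candidate that has the lowest guaranteed power among those with these two properties. This proves (c). $\square$

### Proof of Lemma 4

The function $I$ is convex and finite on $(0,1)$, and hence continuous. Fix $\epsilon>0$. Take the minimizer $g_1$ for a mass slightly above $r$, and choose $\delta>0$ so that $g=(g_1-\delta)_+$ has mass $r$. This gives a $g\in\mathcal G$ with compact support in $\mathcal Y$ and $J(g)\leq I(r)+\epsilon$. Extend it by zero, and put $t=L\tau_N$.

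*The alternative.* Draw $U\sim F$. With probability $g(U)/f(U)$, make the unit a complier with $\Delta=t$. Otherwise set $\Delta=0$, and make the unit an always-taker, never-taker or complier with probabilities $\theta_{AT}$, $\theta_{NT}$ and $\theta_C=(\pi-r)/(1-r)$. The compliance rate is $\pi$ and $E\Delta=rt=\pi\tau_N$, as required.

The outcome densities in the two arms are $f_0=f$ and $f_1=f-g+g(\cdot-t)$. For large $N$, both are positive exactly on $\mathcal Y$. The uptake probabilities $d_z(y)=P(D=1\mid Y=y,Z=z)$ satisfy
$$d_0=\theta_{AT}\frac{f-g}{f}\leq\theta_{AT}\leq\frac{(\theta_{AT}+\theta_C)(f-g)+g(\cdot-t)}{f_1}=d_1.$$
The second inequality is strict where $g(\cdot-t)>0$.

*The null.* Draw $Y(0)=Y(1)$ from $\bar f=(1-p)f_0+pf_1$. Set $D(z)=1\{V\leq d_z(Y(0))\}$, where $V$ is an independent uniform variable. By the preceding display, Assumption 1 holds, and $\Delta=0$.

*The comparison.* The conditional distribution of $D$ given $(Y,Z)$ is the same under both laws. The likelihood ratio of the full data is therefore $\prod_i(1+X_i)$, where
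$$X_i=(Z_i-p)\frac{f_1(Y_i)-f_0(Y_i)}{\bar f(Y_i)}.$$
Under the null, the $X_i$ are independent with mean zero. They tend to zero uniformly, because $g$ is uniformly continuous and $f$ is bounded away from zero near its support. Moreover, $(f_1-f_0)/t\to-g'$ in $L^2(dy)$, so
$$NE[X_i^2]\to v^2:=h^2L^2J(g).$$

The log likelihood ratio thus converges under the null to a normal law with mean $-v^2/2$ and variance $v^2$. By the Neyman–Pearson lemma and Le Cam's third lemma, the power of a valid test has limit superior at most $\Phi(-c^*+v)$. Let $\epsilon\downarrow0$. $\square$

*Note.* The split between $\theta_{AT}$ and $\theta_{NT}$ is arbitrary, so it can match any specified shares. It affects neither the mean outcome of compliers nor that of noncompliers. Ordered means can therefore be met by making all noncompliers never-takers if their mean is the lower one, and always-takers otherwise. This proves the remarks after Proposition 2.

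### Proof of Lemma 5

Take any sequence of admissible alternatives. Write $\psi=\psi_N$, $t=L\tau_N$ and $b_i=\psi(U_i+\Delta_i)-\psi(U_i)$. Then $|b_i|=O(N^{-1/2}\log^2N)$ uniformly. Let $T_0$ be the statistic computed from the $U_i$ in place of the $Y_i$. We have
$$T=T_0+\frac{(1-\bar Z)\sum_iZ_ib_i}{\sqrt{Np(1-p)}}=T_0+\sqrt{Np(1-p)}\,E[b_i]+o_P(1).$$

By the Lindeberg theorem, $T_0$ is asymptotically standard normal. The sample variance of the $\psi(Y_i)$ tends to one in probability, and $\max_i|\psi(Y_i)-\bar\psi|=o_P(\sqrt N)$. The same theorem, applied conditionally on the outcomes, shows that the critical value tends to $c^*$ in probability.

Put $\lambda=\operatorname{ess\,sup}\psi'$ and $m(y)=\lambda y-\psi(y)$, which is nondecreasing. Since $E\Delta_i=rt$ and $\Delta_i\leq t$,
$$\begin{aligned}
E[b_i]&\geq\lambda rt-E[m(U+t)-m(U)]\\
&=E[\psi(U+t)-\psi(U)]-(1-r)\lambda t\\
&=t\{R(\psi)+o(1)\}.
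\end{aligned}$$
The last step uses dominated convergence for a fixed score and Taylor's theorem in the other case. Since $\sqrt{Np(1-p)}\,t\to hL$, the result follows. $\square$

### Proof of Proposition 3

If $\sigma<\infty$ and $g\in\mathcal G$ has mass $r$, then (A.1) and the Cauchy–Schwarz inequality give
$$r=-\int(y-\mu)g'(y)\,dy\leq\sigma\sqrt{J(g)}.\tag{A.4}$$
The function $s$ vanishes at the ends of $\mathcal Y$, and satisfies $s'=-(y-\mu)f$ and $\int s=\sigma^2$. Equality in (A.4) therefore holds exactly when $g=rs/\sigma^2$.

(a) If $r<r_1$, multiplying the minimizer for $r_1$ by $r/r_1$ gives $I(r)\leq(r/r_1)^2I(r_1)$. This proves monotonicity.

For $B=[y_1,y_2]\subset\mathcal Y$, let $\mu_B=E[U\mid U\in B]$ and $v_B=\int_B(y-\mu_B)^2f$. Define $s_B(y)=\int_y^{y_2}(x-\mu_B)f(x)\,dx$ on $B$, and set it to zero elsewhere. Then $s_B\geq0$ and $\int s_B=J(s_B)=v_B$. For small $r$, the function $rs_B/v_B$ lies in $\mathcal G$, so $I(r)/r^2\leq1/v_B$. As $B$ increases to $\mathcal Y$, $v_B\to\sigma^2\leq\infty$. Together with (A.4), this gives the limit at zero.

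If $\mathcal I<\infty$, then $rf\in\mathcal G$, so $I(r)\leq r^2\mathcal I$. Conversely, letting $r\uparrow1$ in $R(\psi)\leq\sqrt{I(r)}$ and using (1) gives $\lim_{r\uparrow1}I(r)\geq\mathcal I$.

(b) Under any sequence of admissible alternatives, the difference in mean outcomes multiplied by $\sqrt{Np(1-p)}$ is asymptotically normal with mean $h\pi$ and variance $\sigma^2$. The estimated compliance rate tends to $\pi$, and the Wald estimate tends to zero. Its usual standard error, on the same scale, therefore tends to $\sigma/\pi$. The limiting power is $\Phi(-c^*+h\pi/\sigma)$.

This equals (3) exactly when $I(r)=r^2/\sigma^2$. The infimum in Definition 1 is attained, so by the equality case of (A.4) this occurs exactly when $rs/\sigma^2\leq f$. That is the condition $r\leq r^*$.

(c) These are standard properties of the Stein kernel. Integrating $r^*s\leq\sigma^2f$ gives $r^*\leq1$, with equality exactly when $s=\sigma^2f$. Normal densities satisfy this equation. Conversely, it forces $f'=-(y-\mu)f/\sigma^2$, with $f$ vanishing at both ends of $\mathcal Y$, so $F$ is normal.

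For $y>\mu$ in $\mathcal Y$, we have $(\log s)'\leq-r^*(y-\mu)/\sigma^2$. Hence
$$P(U>y)\leq\frac{s(y)}{y-\mu}\leq\frac{s(\mu)}{y-\mu}\exp\Big\{-\frac{r^*(y-\mu)^2}{2\sigma^2}\Big\}.$$
The lower tail is treated in the same way. $\square$

### Proof of Proposition 4

Let $\chi(x)=x$ for $|x|\leq1$ and $\chi(x)=1/x$ otherwise.

*Lower bound.* Use the score $\psi(y)=k\chi(y/k)$, whose largest slope is one. As $k\to\infty$,
$$E[1-\psi'(U)]\sim\frac{2(1+\nu)}{2+\nu}Ak^{-\nu},\qquad E[\psi(U)^2]\sim\frac{4\nu}{4-\nu^2}Ak^{2-\nu}.$$
Choose $k$ so that $r=AB_1k^{-\nu}$. The numerator of $R(\psi)$ is then
$$r-E[1-\psi'(U)]\sim\frac{4\nu(1+\nu)}{4-\nu^2}Ak^{-\nu}.$$
Proposition 1 gives $I(r)\geq\{1-o(1)\}AB_2k^{-2-\nu}$, which is the required lower bound.

*Upper bound.* For $x>0$, put $w(x)=\nu x^{-1-\nu}$ and $G(x)=(1+\nu)\int_x^\infty\chi w$. Since $\chi(x)\leq1/x$, we have $G\leq w$. Direct integration gives $\int_0^\infty G=B_1$ and $\int_0^\infty G'^2/w=B_2$.

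Let $G_\epsilon=G\eta_\epsilon$, where $\eta_\epsilon$ is zero below $\epsilon$, one above $2\epsilon$, and linear between. Because $0<\nu<2$,
$$G(\epsilon)=\nu+\nu(1+\nu)\int_\epsilon^1x^{-\nu}\,dx=o(\epsilon^{-\nu/2}).$$
Thus $\int(G\eta_\epsilon')^2/w=O(G(\epsilon)^2\epsilon^\nu)\to0$. It follows that $\int G_\epsilon\to B_1$ and $\int G_\epsilon'^2/w\to B_2$.

Fix $\epsilon$, and set $g(y)=(1-\epsilon)A_\pm k^{-1-\nu}G_\epsilon(|y|/k)$ according to the sign of $y$. For large $k$, we have $f(y)\geq(1-\epsilon)A_\pm w(|y|)$ on $|y|\geq\epsilon k$. Hence $g\in\mathcal G$, with
$$\int g=(1-\epsilon)Ak^{-\nu}\int G_\epsilon,\qquad J(g)\leq(1-\epsilon)Ak^{-2-\nu}\int\frac{G_\epsilon'^2}{w}.$$
Choose $k$ to make the mass equal to $r$. Let $r\downarrow0$ and then $\epsilon\downarrow0$. $\square$

### Proof of Proposition 5

For a regular pair, use the null law of $(Y,Z)$ from Lemma 4, with outcome distribution $\bar F$. Under that law, the standardized rank statistic differs by $o_P(1)$ from $\sum_i(Z_i-p)a(\bar F(Y_i))/\sqrt{Np(1-p)}$ (van der Vaart, 1998, Theorem 13.5). The covariance of this sum with $\sum_iX_i$ tends to $hq$, where
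$$q=-\int a(F)g'=\int a'(F)fg.$$
By Le Cam's third lemma, the limiting power is $\Phi(-c^*+hq)$. The efficiency relative to the Wald test is therefore $\sigma^2q^2/\pi^2$.

*Lower bounds.* Let $\sigma_C^2$ be the variance of the density $g/\pi$, so that $\sigma^2\geq\pi\sigma_C^2$. For the Wilcoxon test, $q=\sqrt{12}\int fg\geq\sqrt{12}\int g^2$. The efficiency is at least
$$\pi^3\cdot12\sigma_C^2\Big\{\int(g/\pi)^2\Big\}^2\geq\frac{108}{125}\pi^3.\tag{A.5}$$
The last step is the inequality of Hodges and Lehmann (1956), in which equality holds for the density $\frac34(1-y^2)_+$.

For normal scores, we adapt the argument of Gastwirth and Wolff (1968). Let $\xi=\Phi^{-1}(F(U))$ and $w(y)=\phi(\Phi^{-1}(F(y)))=E[\xi1\{U>y\}]$. Then $\int w=\operatorname{Cov}(U,\xi)\leq\sigma$, and
$$q=\int\frac{fg}{w}\geq\int\frac{g^2}{w}\geq\frac{\pi^2}{\int w}\geq\frac{\pi^2}{\sigma}.$$
The efficiency is at least $\pi^2$.

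*Sharpness.* Take a compactly supported $C^1$ function $g\geq0$ of mass $\pi$, and a measure $\rho$ of mass $1-\pi$ with finite second moment. Approximate $\rho$, weakly and in second moment, by finitely supported measures $\rho_n$ of the same mass.

Multiply $g$ by a smooth function with values in $[0,1]$ that vanishes near the atoms of $\rho_n$ and equals one outside a set of length $1/n$. Rescale the product to mass $\pi$ and call it $g_n$. Spread each atom continuously within its neighborhood, obtaining a subdensity $\tilde\rho_n$ with $g_n\tilde\rho_n=0$. Set
$$f_n=g_n+(1-1/n)\tilde\rho_n+(1-\pi)\phi/n.$$
Each pair $(F_n,g_n)$ is regular. The law $F_n$ converges weakly and in second moment to $g\,dy+\rho$, while $f_ng_n\to g^2$ in $L^1$.

For the Wilcoxon test, take $\rho$ to be a point mass at the mean of $g/\pi$. The efficiency converges to the left side of (A.5). Letting $g/\pi$ approach the parabolic density proves (a).

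For general $a$, take $g=\theta\eta\phi$, where $\eta$ is a smooth compactly supported cutoff with values in $[0,1]$ and $\theta=\pi/\int\eta\phi<1$. Let $\rho$ have density $\phi-g$. Then $F_n\to\Phi$ uniformly, the variances tend to one, and
$$q_n\to\theta^2\int a'(\Phi)\eta^2\phi^2\leq\theta^2\int a'(\Phi)\phi^2=\theta^2\int_0^1a(u)\Phi^{-1}(u)\,du\leq\theta^2.$$
The equality follows from Fubini's theorem, and the last step is Cauchy–Schwarz. As $\eta\uparrow1$, $\theta\downarrow\pi$. This proves (c), and with the lower bound it proves (b). $\square$

### Proof of Proposition 6

By the proof of Proposition 1, $\sum_j\omega_j\int g_{\lambda,j}$ is continuous in $\lambda$, with limits zero and one. Choose $\lambda$ so that it equals $r$. Summing (A.2) with weights $\omega_j$ shows that the $g_{\lambda,j}$ attain $I_W(r)$.

For the upper bound on power, note that $I_W$ is convex and hence continuous. Truncate the minimizers for a slightly larger mass at a common $\delta$, and carry out the construction of Lemma 4 within each stratum. Give $W$ the same distribution under the null and the alternative. The likelihood ratio has the same form as before, with $v^2=h^2L^2\sum_j\omega_jJ_j(g_j)$.

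For attainment, apply Lemma 3 in each stratum to obtain functions $\psi_n(y,j)$ whose slopes in $y$ are at most $\lambda$. They satisfy
$$\operatorname{Var}\psi_n(U,W)\to I_W(r),\qquad E[\partial_y\psi_n(U,W)]-(1-r)\lambda\to I_W(r).$$
For fixed $n$, the proof of Lemma 5 applies with $\psi_n(Y_i,W_i)$ in place of $\psi(Y_i)$ and $m(y,j)=\lambda y-\psi_n(y,j)$. Let $n\to\infty$. $\square$

## Appendix B: Calculations for the Examples

In each case, the stated functions meet the conditions of Lemma 1. Optimality then follows from (A.2).

**Normal.** Take $g=\min(1,\lambda\sigma^2)f$, so that $\psi=\min(\lambda,\sigma^{-2})(y-\mu)$. With covariates, this gives $I_W=\sum_j\omega_jr_j^2/\sigma_j^2$, where $r_j=\min(1,\lambda\sigma_j^2)$. By Cauchy–Schwarz, this equals the value $r^2/\sum_j\omega_j\sigma_j^2$ for unweighted adjustment exactly when $r_j\propto\sigma_j^2$. That is the condition stated in Section 7.

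**Uniform on $(0,1)$.** Here $s(y)=y(1-y)/2$, so $r^*=2/3$. For $r>2/3$, put $k=3(1-r)/2$. Take $g(y)=1-(1-y/k)_+^2$ on $(0,1/2]$ and reflect it about $1/2$. Then $\lambda=2/k^2$ and $I(r)=16/\{9(1-r)\}$.

**Exponential with mean one.** Take $\psi(y)=1-\lambda(k-y)_+$ with $\lambda=(k-1+e^{-k})^{-1}$, and let $g(y)=\int_y^\infty\psi f$. The score is nondecreasing with mean zero, so $g\geq0$. Since $\psi\leq1$, we have $g\leq f$, with equality beyond $k$. Integration gives
$$r=\frac{1-(1+k)e^{-k}}{k-1+e^{-k}},\qquad I(r)=\frac{1-2ke^{-k}-e^{-2k}}{(k-1+e^{-k})^2}.$$
The entries of Table 1 correspond to $k\approx5.90,\ 2.92,\ 1.41,\ 0.67$.

**Student $t_\nu$.** Take $\psi(y)=(\nu+1)y/\{\nu+\max(y^2,k^2)\}$ and $g(y)=\int_{|y|}^\infty\psi f$. On the positive axis, $0\leq\psi\leq-f'/f$, with equality in the upper bound beyond $k$. Hence $0\leq g\leq f$, and $g=f$ for $|y|\geq k$. The slope of $\psi$ equals $\lambda=(\nu+1)/(\nu+k^2)$ on $(-k,k)$ and is smaller outside. Finally, $r=E[U\psi(U)]$ and $I(r)=E[\psi(U)^2]$. For $\nu=3$, the entries of Table 1 correspond to $k\approx6.65,\ 4.17,\ 2.78,\ 2.02$.
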